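\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{myThm}{Theorem}
\newtheorem{myLem}{Lemma}
\newtheorem{myCorollary}{Corollary}
\newcommand{\mypar}[1]{{\bf #1.}}
\def\V{\mathcal{V}}
\def\E{\mathcal{E}}
\def\x{\mathbf{x}}

\begin{document}
\title{Connected Multiresolution Decompositions\\ of Near-Optimal Depth on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many levels does a multiresolution analysis of a given graph need? Haar-like graph wavelets are built by cutting a graph into two connected pieces and repeating until single nodes remain. The depth of this decomposition governs the sparsity and storage guarantees of the basis. On graphs with $N$ nodes, the smallest possible depth $L^*$ ranges from $\log_2N$ to $N-1$. It is NP-hard to compute, and the best known approximation ratio has been $O(\log N/\log\log N)$. We give a deterministic polynomial-time algorithm that achieves depth $O(L^*)$ on every connected graph. The guarantee also holds against a stronger benchmark, the optimal time to broadcast along node-disjoint paths. This yields constant-factor approximations for that broadcast problem, studied by Kortsarz and Peleg, and for the minimum edge ranking spanning tree problem of Makino, Uno and Ibaraki. In contrast, choosing the most balanced split at each step, even exactly, can give depth $\Omega(\sqrt N)$ when $L^*=O(\log N)$.
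\end{abstract}

\section{Introduction}
Signal processing on graphs extends classical transforms to data on road maps, social networks and meshes~\cite{SNFOV}. Many of its wavelet constructions start from a hierarchy of node sets, which takes the place of the dyadic intervals. These sets should be connected, so that each coefficient describes one region of the graph. The hierarchy should also be shallow, so that each local event affects few coefficients.

\mypar{The depth of a graph multiresolution}
Chen, Singh and Kova\v{c}evi\'c~\cite{CSK} build such a hierarchy by recursively splitting a graph into two connected pieces. For a decomposition of depth $L$, they show that a signal that jumps across $s$ edges has at most $1+sL$ nonzero wavelet coefficients. To keep $L$ small, they try to balance each split, and they estimate $L$ at about $\log_2N$.

That estimate depends on the graph. In a star, a connected split can only remove one leaf, so $L=N-1$. Even when logarithmic depth is possible, a perfectly balanced split may leave a star-like piece behind. The underlying design problem is therefore to minimize $L$ itself. The same problem appears in the fine-to-coarse filter banks of~\cite{CSK}, where one must decide which adjacent supernodes to pair in each layer.

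\mypar{Approximating the optimal depth}
Depth is forced by bottlenecks, that is, by small node sets whose removal leaves many components. Bottlenecks can be nested, and then their costs add up. They can also overlap, so that bottlenecks of very different sizes compete for the same nodes. A constant-factor approximation has to account for both effects.

We process bottlenecks at dyadic scales. A node that is reserved for a long time by one bottleneck is withheld from those of smaller scale, so the scales compete very little. Withholding nodes creates artificial bottlenecks. The main step of the analysis shows that these cannot keep the algorithm running beyond the optimal time, and that the constants involved do not grow from one scale to the next.

\mypar{Contributions} We obtain:
\begin{itemize}
\item a polynomial-time construction of a connected decomposition whose depth is within an absolute constant of the optimum on every graph; see Section~\ref{sec:construction};
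\item graphs on which exact balanced bisection misses the optimal depth by a polynomial factor; see Section~\ref{sec:models}; and
\item Haar-like bases and filter banks with a near-optimal number of levels and, to our knowledge, the first constant-factor approximations for minimum edge ranking spanning trees and for broadcasting along node-disjoint paths; see Section~\ref{sec:consequences}.
\end{itemize}

\mypar{Outline of the paper}
Section~\ref{sec:background} fixes notation and discusses earlier work. Section~\ref{sec:models} defines the optimal depth and compares it with related quantities. Section~\ref{sec:construction} gives the algorithm and its guarantee, and Section~\ref{sec:consequences} draws the consequences. Section~\ref{sec:conclusions} lists open questions. The longer proofs are in the Appendix.

\section{Background}
\label{sec:background}

\subsection{Graphs and Graph Signals}
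\mypar{Graphs}
Throughout, $G=(\V,\E)$ is a connected undirected graph with $N\ge2$ nodes. Edge weights play no role. For $Y\subseteq\V$, the graph $G-Y$ is obtained by deleting the nodes in $Y$. We identify a connected component with its node set, and call two disjoint sets \emph{adjacent} when an edge joins them. As in~\cite{CSK}, a \emph{piece} is a nonempty node set that induces a connected subgraph. Every tree has a \emph{centroid}, a node whose deletion leaves components of at most half the size.

\mypar{Graph signals}
A graph signal is a vector $\x\in\mathbb{R}^N$ indexed by the nodes. With $\Delta$ the incidence matrix, $\|\Delta\x\|_0$ counts the edges whose endpoints carry different values. We write $\mathbf 1_S$ for the indicator of $S$.

\subsection{Related Works}
\subsubsection{Graph Vertex-Domain Designs}
Wavelets on a hierarchy of node sets appear in~\cite{GNC,IS,CSK}, and filter banks on connected subgraphs in~\cite{TB}. Spanning tree wavelets~\cite{SKS} have polylogarithmic depth on every graph, but their supports need not be connected. The trees of~\cite{EEM} adapt to a given signal. We keep the connectivity requirement of~\cite{CSK} and use the graph only.

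\subsubsection{Balanced Connected Partitions}
Finding the most balanced split into two pieces is NP-hard, and the size of the smaller piece can be approximated within $4/3$~\cite{Chl}. This concerns a single level and does not control the depth.

\subsubsection{Edge Ranking}
On a tree, the optimal depth is the edge ranking number~\cite{IRV}, which can be computed in linear time~\cite{LY}. Makino, Uno and Ibaraki~\cite{MUI} proved that minimizing it over the spanning trees of a graph is NP-hard. Using a spanning tree of nearly minimum degree~\cite{FR}, they obtained a degree-dependent ratio that is $O(\log N/\log\log N)$ in the worst case.

\subsubsection{Broadcasting}
With calls along edge-disjoint paths, $\lceil\log_2N\rceil$ rounds always suffice~\cite{Far}. For node-disjoint paths, Kortsarz and Peleg~\cite{KP} gave an $O(\log N/\log\log N)$-approximation. Fraigniaud~\cite{Fra} improved the ratio to $O(\log N/\log\mathrm{OPT})$, which is constant when the optimum is polynomial in $N$. These two works and~\cite{MUI} are the closest to ours.

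\subsubsection{Tools}
Our two subroutines rest on known ideas: the expansion form of Hall's theorem~\cite{Tho}, and the local improvement method of F\"urer and Raghavachari~\cite{FR} for Steiner trees. We prove the versions we need. Postponing work to batches of doubling length is familiar from online scheduling~\cite{SWW}. What is new here is the way the scales are interleaved and share nodes, and its analysis in Lemma~\ref{lem:linked}.

\section{Graph Decomposition Models}
\label{sec:models}

\subsection{Coarse-to-Fine and Fine-to-Coarse Models}
\label{sec:equiv}
\begin{defn}
A \emph{connected decomposition} of $G$ is a rooted binary tree of pieces. Its root is $\V$, its leaves are the single nodes, and every nonleaf piece is the disjoint union of its two children. Its \emph{depth} is the largest number of splits on a path from the root to a leaf. Denote the smallest possible depth by $L^*(G)$.
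\end{defn}

There are two other ways to read $L^*(G)$. First, it is the least number of layers that reduce $G$ to one node when each layer contracts a matching of the current graph. Indeed, sibling pieces are adjacent and can be contracted one depth at a time, and conversely the contractions form a connected decomposition.

Second, an \emph{edge ranking} of a tree gives its edges positive integer ranks so that any two edges of equal rank are separated by an edge of higher rank. Choosing one edge between each pair of siblings, and ranking it by the height of their parent, gives a ranked spanning tree. Conversely, repeatedly cutting the edge of highest rank gives a connected decomposition. Thus $L^*(G)$ is the least number of ranks needed by a spanning tree of $G$.

\subsection{Broadcast Model}
\begin{defn}
In a \emph{broadcast} from $r\in\V$, only $r$ is informed initially. Each round selects pairwise node-disjoint paths, each from an informed node to an uninformed one, and the last node of each path becomes informed. Let $b(G,r)$ be the least number of rounds that inform all nodes, and let $b(G)=\min_r b(G,r)$.
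\end{defn}

A connected decomposition gives a broadcast from any source. In round $j$, each piece at depth $j-1$ has one informed node, which calls a node of the other child along a path inside the piece. Since the number of informed nodes at most doubles in a round,
\begin{equation}
\label{eq:basic}
\log_2N\ \le\ b(G)\ \le\ b(G,r)\ \le\ L^*(G)\ \le\ N-1 .
\end{equation}

\subsection{Balanced Bisection}
The construction in~\cite{CSK} aims to minimize the difference between the sizes of the two children at each split. Even an exact solver for that problem can be far from optimal in depth.

\begin{myThm}
\label{thm:bisection}
For every $n\ge2$, there is a graph with $N=4n^2+2n$ nodes and $L^*(G)\le3\log_2N$ that has exactly one partition into two pieces of equal size. Every connected decomposition that starts with this partition has depth greater than $n$.
\end{myThm}
See Appendix~\ref{app:bisection} for the proof.

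\section{Graph Multiresolution of Near-Optimal Depth}
\label{sec:construction}
Our main result is the following.

\begin{myThm}
\label{thm:main}
There is a deterministic polynomial-time algorithm that, given a connected graph $G$, returns an integer $T\le b(G)$ and a connected decomposition of depth
\[
L\ \le\ 414\,(T+\log_2N).
\]
In particular, $L\le 828\,b(G)\le 828\,L^*(G)$.
\end{myThm}

We have not optimized the constants. The algorithm first routes all nodes toward a root over time, and then converts the routing into a decomposition. We begin with the conversion.

\subsection{Gatherings}
\begin{defn}
\label{df:gathering}
Fix a root $o\in\V$ and a collection of arcs. Each arc is an oriented edge of $G$ with a label in $\{1,\dots,T\}$, and an edge may be used several times. The \emph{level} of a node is the largest $\ell\in\{1,\dots,T\}$ for which it has a directed path to $o$ using only labels at least $\ell$. The level is $0$ if there is no directed path, and $o$ has level $T$. The arcs form a \emph{gathering} of length $T$ and load $c$ when
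\begin{itemize}
\item every node has level at least $1$;
\item every arc ends at a node whose level is at least the label of the arc; and
\item at most $c$ arcs with any one label enter any one node.
\end{itemize}
\end{defn}

\begin{myLem}
\label{lem:convert}
A gathering of length $T$ and load $c$ can be turned in polynomial time into a connected decomposition of depth at most $c(T-1)+(c+1)\log_2N$.
\end{myLem}
See Appendix~\ref{app:convert} for the proof. It remains to construct a gathering of constant load and length at most $b(G)$.

\subsection{Graph Partition Routines}
The first routine determines which nodes of a separator are overloaded by the components next to them.

\begin{myLem}
\label{lem:assign}
Given a bipartite graph with sides $P$ and $\mathcal Q$ and an integer $q\ge1$, we can find in polynomial time a set $B\subseteq P$ and the following two assignments.
\begin{itemize}
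\item[(a)] Every element of $\mathcal Q$ adjacent to $P\setminus B$ is assigned to a neighbor in $P\setminus B$. Each node receives at most $q$ elements and, if $P\setminus B\ne\emptyset$, some node of $P\setminus B$ receives fewer.
\item[(b)] Every node of $B$ is assigned $q$ neighbors of its own, none of which is adjacent to $P\setminus B$.
\end{itemize}
\end{myLem}

The second routine connects given nodes by trees of bounded degree, except where an overloaded separator prevents it.

\begin{myLem}
\label{lem:steiner}
Given a graph $H$, possibly disconnected, and a node set $A$, we can find in polynomial time a node set $B$ with the following properties.
\begin{itemize}
\item[(a)] Every $S\subseteq B$ is adjacent to at least $24|S|$ components of $H-B$ that meet $A$.
\item[(b)] In every component $Q$ of $H-B$ that meets $A$, we obtain a tree of maximum degree at most $26$ that contains $A\cap Q$.
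\end{itemize}
\end{myLem}
Both proofs are in Appendix~\ref{app:routines}.

\subsection{Multiscale Construction}
The construction runs in stages $t=1,2,\dots$. The \emph{scale} $d(t)$ of stage $t$ is the largest power of two that divides $t$. Its \emph{successor} $p(t)$ is the first later stage of scale $2d(t)$. Writing $d=d(t)$, we have
\begin{equation}
\label{eq:timing}
p(t)\in\{t+d,\ t+3d\}.
\end{equation}
An odd stage is the successor of no stage. An even stage $t$ is the successor of $t-d/2$, of $t-3d/2$ if that number is positive, and of no other stage.

Stage $t$ receives a set $A_t$ of input nodes that still have to be routed. It produces a set $B_t$ of \emph{hubs} and a set $J_t\subseteq A_t$ of inputs left waiting. The waiting nodes pass to stage $p(t)$. The hubs stay reserved until stage $p(t)$ and become inputs at stage $p(t)+1$. The nodes already reserved beyond $p(t)$ are \emph{frozen} at stage $t$, and this stage sends no arcs into them. We write
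\begin{equation}
\label{eq:frozen}
Z_t=\bigcup\{B_s:\ s<t,\ p(s)>p(t)\},\qquad X_t=B_t\cup Z_t
\end{equation}
for the frozen nodes and for the separator left by stage $t$. During stage $t$, a component is \emph{occupied} when it meets $A_t$. Algorithm~\ref{alg:main} gives the details.

\begin{algorithm}[h]
\caption{Multiscale Gathering}
\label{alg:main}
{\bf Input}\quad a connected graph $G$ and an arbitrary root $o$\\
{\bf Output}\quad a collection of labeled arcs and its length $T$\\
{\bf Function}\quad for $t=1,\dots,N$, with $d=d(t)$:
\begin{itemize}
\item[1)] If $t$ is odd:
\begin{itemize}
\item[1.1)] set $A_t=\V$ if $t=1$, and $A_t=\bigcup_{p(s)=t-1}B_s$ otherwise;
\item[1.2)] obtain $B_t$ from Lemma~\ref{lem:steiner}, applied to $G-Z_t$ and $A_t\setminus Z_t$;
\item[1.3)] in each occupied component of $G-X_t$, put one input into $J_t$, orient the tree of Lemma~\ref{lem:steiner} toward it, and add these arcs with label $t$.
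\end{itemize}
\item[2)] If $t$ is even:
\begin{itemize}
\item[2.1)] set $A_t=\bigcup_{p(s)=t}J_s$ and $P_t=\big(\bigcup_{p(s)=t}X_s\big)\setminus Z_t$;
\item[2.2)] obtain $B_t$ from Lemma~\ref{lem:assign}, applied with $q=24d$ to the adjacency between $P_t$ and the occupied components of $G-(P_t\cup Z_t)$;
\item[2.3)] choose an \emph{exit} in each such component: a neighbor of $x$ if the component is assigned to $x\in P_t\setminus B_t$, and otherwise one of its inputs, which is put into $J_t$;
\item[2.4)] inside each such component, take a minimal tree containing its inputs and its exit, orient it toward the exit, and add these arcs with label $t-d/2$;
\item[2.5)] for each $x\in P_t\setminus B_t$, add an arc to $x$ from the exit of each component assigned to it, with integer labels in $I_t=[t-d/2,\ t-d/4)$ and at most $96$ arcs per label.
\end{itemize}
\item[3)] If $X_t=\emptyset$ and $J_t=\{v\}$, add a directed path from $v$ to $o$ with label $t$ and set $J_t=\emptyset$.
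\end{itemize}
{\bf return} the arcs and $T=\max\{t:A_t\ne\emptyset\}$
\end{algorithm}

Step 2.5 is possible because $I_t$ contains $\lceil d/4\rceil$ integers. After every stage,
\begin{itemize}
\item[(P1)] the nodes of $J_t$ lie in distinct components of $G-X_t$; and
\item[(P2)] every $S\subseteq B_t$ is adjacent to at least $24\,d(t)\,|S|$ components of $G-X_t$ that meet $J_t$.
\end{itemize}
For odd $t$, this follows from Lemma~\ref{lem:steiner}. For even $t$, the components that contribute to $J_t$ are exactly the occupied ones not adjacent to $P_t\setminus B_t$. They are therefore also components of $G-X_t$, and Lemma~\ref{lem:assign}(b) applies. By (P1), a component in Step 2.4 contains at most two inputs, one from each stage with successor $t$.

\subsection{Properties of the Construction}
\subsubsection{Optimality}
To compare the construction with a broadcast, we use the following relation.

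\begin{defn}
For $A,\Omega\subseteq\V$, write $A\prec_\kappa\Omega$ when, for every $Y\subseteq\V$, at most $\kappa|Y|$ components of $G-Y$ meet $A$ and avoid $\Omega$.
\end{defn}

Fix a broadcast with $b=b(G)$ rounds and source $r$; the algorithm does not know it. Let $R_i$ be the set of informed nodes $i$ rounds before its end, so that $R_0=\V$, and put $R_i=\{r\}$ for $i\ge b$. Then
\begin{equation}
\label{eq:R}
R_i\prec_1R_{i+1}\qquad\text{for all } i\ge0 .
\end{equation}
Indeed, a component of $G-Y$ that meets $R_i$ and avoids $R_{i+1}$ receives a call from outside in the round between the two sets. That call passes through $Y$, and different calls use different nodes.

The next lemma is the center of the analysis. Hubs created by freezing need not correspond to any bottleneck of the broadcast. Once the frozen nodes are counted together with the informed ones, however, the hubs of each stage obey the same bound as~\eqref{eq:R}, whatever their scale.

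\begin{myLem}
\label{lem:linked}
For every stage $t$, with $\Omega_t=R_{p(t)}\cup Z_t$,
\[
J_t\prec_{12d(t)-2}\Omega_t\qquad\text{and}\qquad B_t\prec_1\Omega_t .
\]
\end{myLem}

The first hubs to be reserved until the end of the broadcast would have no frozen nodes to rely on. This leads to a contradiction and bounds the length.

\begin{myLem}
\label{lem:length}
We have $A_t=\emptyset$ for all $t>b(G)$, even if the stages are continued past $N$. In particular, $T\le b(G)$.
\end{myLem}
Both proofs are in Appendix~\ref{app:length}.

\subsubsection{Bounded load}
A node can receive arcs from stages of many scales. Freezing ensures that at most four scales reach it with the same label in Step 2.5.

\begin{myLem}
\label{lem:load}
The arcs of Algorithm~\ref{alg:main} form a gathering of length $T$ and load $413$.
\end{myLem}
See Appendix~\ref{app:load} for the proof.

\subsubsection{Efficiency}
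There are $N$ stages, and each takes polynomial time. Lemmas~\ref{lem:convert}, \ref{lem:length} and~\ref{lem:load}, together with~\eqref{eq:basic}, now prove Theorem~\ref{thm:main}.

\section{Graph Dictionaries and Filter Banks}
\label{sec:consequences}

\subsection{Wavelet Bases and Dictionaries}
The Haar-like basis $\mathrm W$ of a connected decomposition~\cite{CSK} consists of $\mathbf 1_{\V}/\sqrt N$ and, for each pair of siblings $S_1,S_2$, the vector
\[
\sqrt{\frac{|S_1||S_2|}{|S_1|+|S_2|}}\left(\frac{\mathbf 1_{S_1}}{|S_1|}-\frac{\mathbf 1_{S_2}}{|S_2|}\right).
\]
It is orthonormal, and its vectors have connected supports. The piecewise-constant dictionary consists of the indicators of all $2N-1$ pieces.

\begin{myCorollary}
On every connected graph, we can construct in polynomial time such a basis and dictionary with the following properties, where $L\le828\,L^*(G)$.
\begin{itemize}
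\item Every node lies in at most $L+1$ supports, so the basis and the dictionary each have at most $N(L+1)$ nonzero entries.
\item Every signal $\x$ has an exact representation with at most $1+L\|\Delta\x\|_0$ terms in each of them.
\end{itemize}
For every connected decomposition, some node lies in at least $L^*(G)+1$ supports.
\end{myCorollary}

The statements on supports hold because a leaf at depth $j$ lies in exactly $j+1$ of them. The sparsity bound is that of~\cite{CSK}, now with a guarantee on $L$. To see it, note that a piece on which $\x$ is not constant contains an edge across which $\x$ jumps, and each edge lies in at most $L$ pieces. Only these pieces can have nonzero wavelet coefficients. Splitting exactly these pieces leaves at most $1+L\|\Delta\x\|_0$ pieces, on each of which $\x$ is constant.

\subsection{Filter Banks, Edge Ranking and Broadcasting}
The conversions in Section~\ref{sec:models} take polynomial time, so Theorem~\ref{thm:main} also gives the following.

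\begin{myCorollary}
Each of the following problems has a deterministic polynomial-time constant-factor approximation on all connected graphs:
\begin{itemize}
\item reducing the graph to one node by the fewest layers of matching contractions, which is the design of the shallowest iterated Haar filter bank in~\cite{CSK};
\item finding a spanning tree of minimum edge ranking number; and
\item broadcasting from a given source along node-disjoint paths in the fewest rounds.
\end{itemize}
The three optimal values agree up to an absolute constant factor.
\end{myCorollary}

\section{Conclusions and Future Works}
\label{sec:conclusions}
The number of levels in a connected multiresolution can be minimized up to a constant factor on every graph. In particular, whenever a decomposition of logarithmic depth exists, one can be found in polynomial time. The algorithm also returns a lower bound $T$ on the optimal depth.

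Our constant is large, and we make no claim about performance on practical data. We do not know whether depth $(1+\epsilon)L^*(G)+O_\epsilon(\log N)$ is achievable in polynomial time. Other open questions are a near-linear-time implementation and a constant-factor approximation of the average depth, which determines the exact storage cost of the basis.

\appendix

\subsection{Proof of Theorem~\ref{thm:bisection}}
\label{app:bisection}
\begin{proof}
Start with the path $h,x_1,y_1,\dots,x_n,y_n,g$. Join $h$ to every $x_i$ and $g$ to every $y_i$. Attach a pendant path of $n^2-1$ new nodes to $h$, one of $2n^2-1$ new nodes to $g$, and one of $n$ new nodes to each $x_i$. This gives $N=4n^2+2n$ nodes. The initial path and the pendant paths form a spanning tree of maximum degree three. Recursively cutting the edges at a centroid gives $L^*(G)\le3\log_2N$.

Consider a partition into two pieces of size $2n^2+n$. It cuts no edge of a pendant path, including the attaching edge, because one piece would then lie inside that path and be too small. Hence the piece containing $g$ consists of $g$, its pendant path and exactly $n$ further nodes. Including $h$ would add $n^2>n$ nodes, and including any $x_i$ would add $n+1$. The further nodes are therefore $y_1,\dots,y_n$. This choice does give two pieces.

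The other piece induces a tree in which $h$ has degree $n+1$. A connected split of a tree cuts exactly one edge, so isolating $h$ takes at least $n+1$ more splits.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:convert}}
\label{app:convert}
\begin{proof}
First, we extract a spanning tree. For a node $v\ne o$ of level $\ell$, take a shortest directed path to $o$ with labels at least $\ell$, and let the next node on it be the parent of $v$. The parent either has a higher level, or has the same level and a shorter such path. This defines a spanning tree rooted at $o$, in which levels never increase away from the root.

The arc from $v$ to its parent has label exactly $\ell$. If its label were larger, the second condition of Definition~\ref{df:gathering} would give $v$ a level above $\ell$. Every node therefore has at most $c$ children of each level.

Second, we decompose the tree. For a subtree $P$, let $\ell(P)$ be the level of its node closest to the root, which is the largest level in $P$. We show by induction on $|P|$ that $P$ has a connected decomposition of depth at most
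\[
c(\ell(P)-1)+(c+1)\log_2|P| .
\]
This is clear for a single node. Otherwise let $u$ be a centroid of $P$. Split off the components of $P-u$ one at a time: first the one containing the parent of $u$, if there is one, and then the others in order of decreasing level. The part containing $u$ stays connected throughout.

A component $Q$ is split off within the first $1+c(\ell(P)-\ell(Q)+1)$ splits, and $|Q|\le|P|/2$. By induction, its nodes end at depth at most
\[
1+c(\ell(P)-\ell(Q)+1)+c(\ell(Q)-1)+(c+1)(\log_2|P|-1),
\]
which equals the claimed bound. The last split also isolates $u$. Taking $P$ to be the whole tree completes the proof.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:assign} and~\ref{lem:steiner}}
\label{app:routines}
\begin{proof}[Proof of Lemma~\ref{lem:assign}]
By bipartite matching, assign as many elements of $\mathcal Q$ as possible to neighbors in $P$, with at most $q$ per node. Let $S$ initially consist of the nodes that receive fewer than $q$. Whenever an element adjacent to $S$ is assigned to a node outside $S$, add that node to $S$. At the end, every element adjacent to $S$ is assigned, since otherwise there would be an augmenting path, and it is assigned within $S$. Each node of $B=P\setminus S$ has $q$ assigned elements, and none of them is adjacent to $S$.
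\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steiner}]
We first prove a claim by the method of~\cite{FR}.

\emph{Claim.} Given a connected graph $H$ and a nonempty node set $A$, we can find in polynomial time either a tree of maximum degree at most $26$ containing $A$, or a nonempty set $Y$ such that at least $24|Y|+2$ components of $H-Y$ meet $A$.

Maintain a forest $F$ in $H$ that contains $A$, has maximum degree at most $26$, and has all its leaves and isolated nodes in $A$. Initially it consists of the isolated nodes of $A$. If $F$ is connected, we are done. Otherwise, we run the following search.

Let $Y$ be the set of nodes of degree $26$ in $F$. The search keeps disjoint node sets outside $Y$, called \emph{blocks}. There is one block for each component of $F-Y$, and it meets $F$ in exactly that component. For every block $Q$ and every $v\in Q$, the search also keeps a \emph{replacement} of the edges of $F$ inside $Q$ by edges of $H$ inside $Q$. The replacement connects $v$ and all nodes of $F$ in $Q$. After it is applied, all degrees are at most $26$ and the degree of $v$ is at most $25$. Initially the blocks are the components of $F-Y$, and the replacements change nothing.

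While $H$ has an edge $vv'$ with $v$ in a block $Q$ and $v'\notin Q\cup Y$, one of three cases applies.
\begin{enumerate}
\item The node $v'$ is in no block, and hence not in $F$. Add it to $Q$. Its replacement is that of $v$ together with $vv'$.
\item The node $v'$ is in a block belonging to a different tree of $F$. Apply the replacements of $v$ and $v'$ and add $vv'$. After removing edges from cycles and pruning leaves outside $A$, we have an admissible forest with fewer trees. Restart with that forest.
\item The node $v'$ is in a block $Q'$ belonging to the same tree. Contract the components of $F-Y$, and let $Y_0$ be the nonempty set of nodes of $Y$ on the path between the components of $Q$ and $Q'$. Remove $Y_0$ from $Y$. Merge $Y_0$ and all blocks joined to it by an edge of $F$ into one block. The old replacements remain valid. For $y\in Y_0$, the replacement applies those of $v$ and $v'$, adds $vv'$, and deletes an edge of the path at $y$. That edge lies on a cycle with $vv'$, so connectivity is kept.
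\end{enumerate}
Cases 1 and 3 enlarge the union of the blocks, and Case 2 occurs fewer than $|A|$ times. The procedure thus takes polynomial time.

Suppose that a search ends with no such edge. Each block is then a component of $H-Y$. Since $H$ is connected and $F$ is not, $Y$ is nonempty. Contracting the components of $F-Y$ gives a forest in which every node of $Y$ has degree $26$, so this forest has at least $24|Y|+2$ leaves. Each leaf is a component of $F-Y$ that contains a leaf of $F$, and hence meets $A$. This proves the claim.

To prove the lemma, start with $B=\emptyset$. Let $\phi(B)$ be the number of components of $H-B$ that meet $A$, minus $24|B|$. Apply Lemma~\ref{lem:assign} with $q=24$ to $B$ and these components. It either establishes (a), or gives a nonempty $S\subseteq B$ adjacent to fewer than $24|S|$ of them. In the latter case, removing $S$ from $B$ increases $\phi$.

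Likewise, apply the claim to each component that meets $A$. It either establishes (b), or gives a set $Y$ whose addition to $B$ increases $\phi$. The integer $\phi$ starts nonnegative and never exceeds the number of nodes. After at most that many changes, both (a) and (b) hold.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:linked} and~\ref{lem:length}}
\label{app:length}
In these two proofs, we let the stages continue indefinitely.

\begin{proof}[Proof of Lemma~\ref{lem:linked}]
We use induction on $t$. Write $d=d(t)$ and $a=\max\{0,\ t-3d+2\}$.

First, we trace where the waiting nodes come from. Every node of $J_t$ belongs to $A_{t_0}$ for an odd $t_0$ with
\[
t-3d+3\le t_0\le t .
\]
For odd $t$, take $t_0=t$. For even $t$, the node belongs to $J_s$ for a stage $s\ge t-3d/2$ of scale $d/2$, and the bound follows from the one for $s$. If $t_0=1$, then $a=0$ and the node lies in $R_0$. Otherwise it lies in some $B_s$ with $a\le p(s)=t_0-1<t$.

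Second, we prove the statement on $J_t$. List
\begin{itemize}
\item the sets $B_s$ with $s<t$ and $a\le p(s)\le p(t)$, in order of increasing $p(s)$, and then
\item the sets $R_a,R_{a+1},\dots,R_{p(t)-1}$.
\end{itemize}
By the first step, these sets cover $J_t$. By~\eqref{eq:timing}, $p(t)-a\le6d-2$. The interval $[a,p(t)]$ thus contains at most $3d$ even integers, each the successor of at most two stages. The list has at most $6d+(6d-2)=12d-2$ members.

Each listed set $C$ satisfies $C\prec_1\Omega_t\cup C^+$, where $C^+$ is the union of the later members. For $C=R_i$, this follows from~\eqref{eq:R}. For $C=B_s$, the induction hypothesis gives $B_s\prec_1R_{p(s)}\cup Z_s$. The set $R_{p(s)}$ is a later member or equals $R_{p(t)}$. The set $Z_s$ is a union of sets $B_{s'}$ with $s'<s$ and $p(s')>p(s)$. Such a set is a later member if $p(s')\le p(t)$, and is contained in $Z_t$ otherwise.

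Now fix $Y$. Charge each component of $G-Y$ that meets $J_t$ and avoids $\Omega_t$ to the last listed set that it meets. Every set is charged at most $|Y|$ times. Hence
\begin{equation}
\label{eq:J}
J_t\prec_{12d-2}\Omega_t .
\end{equation}

Third, we prove the statement on $B_t$. Fix $Y$. Let $U$ be the union of the components of $G-Y$ that meet $B_t$ and avoid $\Omega_t$, and let $S=B_t\cap U$. There are at most $|S|$ such components, so it suffices to show $|S|\le|Y|$.

By (P2), at least $24d|S|$ components of $G-X_t$ meet $J_t$ and are adjacent to $S$. At most $|Y|$ of them meet $Y$. Let $Q$ be one of the others. It is connected, avoids $Y$ and is adjacent to $S\subseteq U$, so $Q\subseteq U$. In particular, it avoids $\Omega_t$.

Every neighbor of $Q$ outside $Q$ lies in $X_t\cap(U\cup Y)$. This set is contained in $S\cup Y$, because $U$ avoids $Z_t$. Thus $Q$ is a component of $G-(S\cup Y)$ that meets $J_t$ and avoids $\Omega_t$. Applying~\eqref{eq:J} to the separator $S\cup Y$ gives
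\[
24d|S|-|Y|\ \le\ (12d-2)(|S|+|Y|).
\]
Therefore $(12d+2)|S|\le(12d-1)|Y|$, and $|S|\le|Y|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
Suppose that some stage has $B_t\ne\emptyset$ and $p(t)\ge b$, and take the first one. By~\eqref{eq:frozen}, $Z_t=\emptyset$, so $X_t=B_t$ and $\Omega_t=\{r\}$. By (P2), at least $24d(t)|B_t|-1$ components of $G-B_t$ meet $J_t$ and avoid $r$. By Lemma~\ref{lem:linked}, there are at most $(12d(t)-2)|B_t|$. This is a contradiction.

Hence $B_t=\emptyset$ whenever $p(t)\ge b$. For these stages $Z_t$ is empty too, so (P1) and Step 3 give $J_t=\emptyset$. For $t>b$, the set $A_t$ is a union of sets $B_s$ or $J_s$ with $p(s)\ge t-1\ge b$, and is therefore empty.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:load}}
\label{app:load}
\begin{proof}
By Lemma~\ref{lem:length} and~\eqref{eq:basic}, every stage with a nonempty input is executed. A stage without inputs adds no arcs, so all labels lie in $\{1,\dots,T\}$. We also use the following consequence of Step 2.1 and~\eqref{eq:frozen}: for even $t$,
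\begin{equation}
\label{eq:held}
x\in P_t\quad\Longrightarrow\quad x\in B_s\ \text{ for some } s\le t-d(t)/2 \text{ with } p(s)\ge t .
\end{equation}

First, we verify the two conditions on levels. Put $e(t)=t$ for odd $t$ and $e(t)=t-d(t)/2$ for even $t$. We show by downward induction on $t$ that every node of $A_t$ has level at least $e(t)$, and that every arc added in stage $t$ ends at a node whose level is at least its label. For $t>T$, there is nothing to prove.

Call a node a \emph{destination} of stage $t$ if it is $o$, lies in $J_t\cup X_t$, or lies in $P_t$ when $t$ is even. Every destination has level at least $t$. For $o$ this is clear. A node of $J_t$ is an input at stage $p(t)$, and $e(p(t))=p(t)-d(t)\ge t$. Every other destination lies in some $B_s$ with $p(s)\ge t$, so it is an input at the odd stage $p(s)+1>t$.

By construction, each input of stage $t$ is a destination or has a directed path to one with labels in $[e(t),t]$. Each arc added in stage $t$ begins a directed path to a destination along which the labels never decrease and are at most $t$. Both assertions follow. Since $A_1=\V$, all nodes have level at least $1$.

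Second, we bound the load. Fix a node $x$ and a label $\ell$. Step 1.3 contributes at most $26$ arcs with label $\ell$ into $x$, and Step 3 contributes at most one. At most one even stage uses label $\ell$ in Step 2.4, because $\ell=t-d(t)/2$ implies $t=p(\ell)$. The trees of that step are disjoint, and each joins at most two inputs to an exit. They contribute at most two arcs.

It remains to count the stages that send an arc with label $\ell$ into $x$ in Step 2.5. Their intervals $I_t$ all contain $\ell$. Stages of equal scale $d$ are at least $2d$ apart and have disjoint intervals, so there is at most one per scale. Let $t$ be the one of largest scale $d$, and take $s$ from~\eqref{eq:held}. Suppose that another such stage $t'$ has scale $d'\le d/16$. Then
\[
s\le t-d/2\le\ell<t'
\]
and
\[
p(t')\ \le\ t'+3d'\ \le\ \ell+\tfrac72d'\ <\ t-\tfrac14d+\tfrac7{32}d\ <\ t\ \le\ p(s).
\]
By~\eqref{eq:frozen}, $x$ is frozen at stage $t'$. Thus $x\notin P_{t'}$, a contradiction.

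Only the scales $d$, $d/2$, $d/4$ and $d/8$ can occur, each with at most $96$ arcs. The load is at most $26+1+2+4\cdot96=413$.
\end{proof}

\end{document}
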